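# Multiscale regression on unknown manifolds: the spectral gap limits the polynomial order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liao, Maggioni and Vigogna estimate a function on an unknown $d$-dimensional manifold in $\mathbb R^D$ by fitting polynomials of order $\ell$ in local principal coordinates. Their method and model classes are defined for every $\ell$. Their error bounds, which do not involve $D$, are proved only for $\ell\le1$. We determine how far the order can be raised. Let $\theta_4$ bound the ratio of the $(d+1)$-th to the $d$-th eigenvalue of the local covariances. The critical order is then $\exp(\Theta(\theta_4^{-1/2}))$. Below it, the uniform and adaptive guarantees remain true, with constants independent of $D$. Above it, the minimax mean squared error at smoothness $s$ is $\min\{1,D/n\}^{2s/(2s+d)}$ up to logarithmic factors, even if the manifold is known and the sampling measure is arbitrarily close to its volume measure. For $\theta_4=1/2$ this already happens for quadratic polynomials.

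## 1 Introduction

Many regression methods converge at a rate governed by the intrinsic dimension $d$ of the data (Bickel and Li, 2007; Kpotufe, 2011; Cheng and Wu, 2013). The ambient dimension $D$ may nevertheless enter the constants, and this matters when $D$ is comparable to the sample size $n$.

The multiscale method of Liao, Maggioni and Vigogna (2021), cited below as LMV, has no such dependence. It organizes the data in a tree of cells, computes $d$ principal coordinates on each cell, and fits a polynomial of order $\ell$ in these coordinates. For $\ell\in\{0,1\}$ its mean squared error is $O((\log n/n)^{2s/(2s+d)})$ on classes of smoothness $s$. The geometry enters the constants only through a few parameters of the cells, and no curvature bound is needed. Since smoother functions call for higher orders, it is natural to ask whether the restriction on $\ell$ can be dropped.

Earlier results do not decide this. On a known cube, piecewise polynomial estimators of any order attain the rate in expectation for every design, although bounds in probability can fail (Binev et al., 2005, 2007). On manifolds, rates for high smoothness are available when the manifold is itself sufficiently regular, with constants depending on its geometry (Kohler et al., 2021; Rosa and Rousseau, 2024; Tang et al., 2024). Niyogi (2013) gave problems that are easy when the manifold is known and impossible otherwise. In our examples the manifold is known, and the difficulty lies in its local principal planes.

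We show that the answer depends on the spectral gap parameter $\theta_4$ of LMV.

(i) If $\theta_4\le c_\star/\log^2\ell$, their uniform and adaptive estimators of order $\ell$ keep their rates, independently of $D$ (Theorem 1).

(ii) If $\ell\ge2$ and $\theta_4\ge\min\{1/2,\,10/\log^2\ell\}$, the minimax risk is that of a sample of size $n/D$, up to logarithms (Theorem 2).

(iii) In the same range no estimator is consistent uniformly in $D$, even without noise, and even on the smaller classes that LMV define by a supremum over all trees (Theorem 3).

To see where the obstruction comes from, suppose that a principal coordinate $z$ takes only the values $\pm1$ on a cell. A small change of density tilts the principal axis. In high dimension it can turn the coordinate into $z=\pm(1+\eta h)$, where $h$ is an almost arbitrary pattern of signs. Then
$$h=(z^2-1-\eta^2)/(2\eta)$$
is a quadratic polynomial in $z$, however small the change was. We arrange for this to happen at many scales at once.

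The spectral gap lets the principal plane turn by an angle of order $\sqrt{\theta_4}$ per scale. After about $\theta_4^{-1/2}$ scales it can be orthogonal to the original axis, so that $z$ takes only $\exp(O(\theta_4^{-1/2}))$ values. This explains the critical order.

For the converse we show that no polynomial of lower order nearly vanishes on a cell. This is related to the fact that a set preserving Markov's inequality in degree one preserves it in all degrees (Jonsson and Wallin, 1984). Here only $O(\log\ell)$ scales are available, and we use a version for polynomials of the simplex lemma of Logunov (2018).

Section 2 recalls the assumptions on the cells. Section 3 states the results, and Section 4 discusses their scope. The theorems are proved in Section 5, and the lemmas in Appendix A.

**Notation.** The constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $d,\ell,s,M,\sigma$ and on $a_{\max},\theta_1,\theta_2,\theta_3$ below. They never depend on $n$, $D$ or the measure. For functions, $\|\cdot\|$ is the norm of $L^2(\rho)$ and $\|\cdot\|_n$ that of $L^2(\hat\rho)$, where $\hat\rho$ is the empirical measure. $T_M$ denotes truncation to $[-M,M]$. Logarithms are natural unless a base is shown.

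**Setup.** Let $\rho$ be a probability measure carried by a $d$-dimensional submanifold $\mathcal M\subset\mathbb R^D$, and let $\|f\|_\infty\le M$. We observe $n\ge2$ independent pairs with $x_i\sim\rho$ and $y_i=f(x_i)+\zeta_i$. The noise is i.i.d., independent of the $x_i$, and satisfies $\mathbb Ee^{t\zeta_i}\le e^{\sigma^2t^2/2}$ for all $t$.

## 2 Geometric multi-resolution analysis

We use the framework of Allard et al. (2012), in the form given by LMV. A tree $\mathcal T$ consists of families $\Lambda_j$, $j\ge0$, of cells of positive measure, with $\Lambda_0=\{\mathcal M\}$. Cells are identified up to null sets.

Let $c_C$ and $\Sigma_C$ be the mean and covariance of $\rho$ conditioned on a cell $C$. Let $\lambda^C_1\ge\lambda_2^C\ge\cdots$ be the eigenvalues of $\Sigma_C$. We write $V_C$ both for its top $d$-dimensional eigenspace and for an orthonormal basis of that space. The principal coordinates are $\pi_C(x)=V_C^T(x-c_C)$.

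The tree is *admissible* if the following hold for all $j$ and all $C\in\Lambda_j$.

- **(A1)** $C$ is the union of at most $a_{\max}$ cells of $\Lambda_{j+1}$, its children.
- **(A2)** $\Lambda_j$ is a partition of $\mathcal M$.
- **(A3)** $\#\Lambda_j\le2^{jd}/\theta_1$.
- **(A4)** $\|x-c_C\|\le r_C:=\theta_22^{-j}$ for almost every $x\in C$.
- **(A5)** $\lambda_d^C\ge\theta_32^{-2j}/d$ and $\lambda_{d+1}^C\le\theta_4\lambda_d^C$, where $0<\theta_4<1$.

As in the analysis of LMV, the estimator is given an admissible tree, but not the planes $V_C$. Following their terminology, $\rho$ is *doubling* if $\rho(B_r(x))$ is comparable to $r^d$ for $x\in\mathcal M$ and $0<r\le1$.

## 3 Multiscale polynomial regression

On a cell $C$, set $f_C=T_M[P\circ\pi_C]$, where $P$ minimizes $\int_C|f-P\circ\pi_C|^2d\rho$ among polynomials of degree at most $\ell$. The estimator $\hat f_C$ is defined in the same way from the empirical principal coordinates and the empirical squared error. Ties are broken arbitrarily. For a partition $\Lambda$ into cells, put
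$$f_\Lambda=\sum_{C\in\Lambda}f_C\mathbf 1_C,\qquad \hat f_\Lambda=\sum_{C\in\Lambda}\hat f_C\mathbf 1_C .$$
For $C\in\Lambda_j$, put
$$W_C=(f_{\Lambda_j}-f_{\Lambda_{j+1}})\mathbf 1_C,\qquad \Delta_C=\|W_C\|,\qquad \hat\Delta_C=\|(\hat f_{\Lambda_j}-\hat f_{\Lambda_{j+1}})\mathbf 1_C\|_n .$$

A subtree is a set of cells closed under taking parents. Its outer leaves are the maximal cells outside it. Let $\mathcal T(\tau)$ and $\hat{\mathcal T}(\tau)$ be the smallest subtrees containing all cells with $\Delta_C\ge\tau$ and $\hat\Delta_C\ge\tau$, respectively. The adaptive partition $\hat\Lambda$ consists of the outer leaves of $\hat{\mathcal T}(\tau_n)$, where $\tau_n=\kappa\sqrt{\log n/n}$. LMV also require a selected cell to contain $d$ sample points. This is automatic for large $\kappa$, since $\hat\Delta_C^2\le4M^2\hat\rho(C)$.

**Definition (model classes).** For $s>0$ and $p=2d/(2s+d)$, let
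$$|f|_{\mathcal A_s^\ell(\mathcal T)}=\sup_{j\ge0}2^{js}\|f-f_{\Lambda_j}\|,\qquad |f|^p_{\mathcal B_s^\ell(\mathcal T)}=\sup_{\tau>0}\tau^p\,\#\mathcal T(\tau).$$
We call $f$ *quasi-orthogonal* with constant $B_0$ if $\|\sum_{C\notin\mathcal S}W_C\|^2\le B_0\sum_{C\notin\mathcal S}\Delta_C^2$ for every subtree $\mathcal S$.

The seminorms $|f|_{\mathcal A_s^\ell}$ and $|f|_{\mathcal B_s^\ell}$ of LMV are the suprema of these quantities over all admissible trees. Their proofs use only the tree given to the estimator.

### 3.1 Below the critical order

**Theorem 1.** *There is $c_\star=c_\star(d,a_{\max},\theta_2,\theta_3)>0$ with the following property. Let $\ell\ge2$, and let $\mathcal T$ be admissible with*
$$\theta_4\le c_\star/\log^2\ell. \tag{1}$$

*(a) If $2^{j^\star}\asymp n^{1/(2s+d)}$, then*
$$\mathbb E\|f-\hat f_{\Lambda_{j^\star}}\|^2\lesssim\big(1+|f|^2_{\mathcal A_s^\ell(\mathcal T)}\big)\,n^{-\frac{2s}{2s+d}}.$$

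*(b) For every $\nu>0$ there is $\kappa_\nu$, independent of $s$, $n$ and $D$, such that for $\kappa\ge\kappa_\nu$ and every quasi-orthogonal $f$ with $|f|_{\mathcal B_s^\ell(\mathcal T)}<\infty$,*
$$\mathbb P\Big\{\|f-\hat f_{\hat\Lambda}\|>A\Big(\frac{\log n}n\Big)^{\frac s{2s+d}}\Big\}\le An^{-\nu}.$$
*Here $A$ depends only on $\nu,\kappa,B_0,|f|_{\mathcal B_s^\ell(\mathcal T)}$ and the parameters listed under Notation.*

### 3.2 Above the critical order

Let
$$R(n,D)=\inf_{\hat f}\ \sup_{(\rho,\mathcal T,f)}\mathbb E\|\hat f-f\|^2,$$
where the noise is $N(0,\sigma^2)$ with $\sigma>0$. The supremum is over measures in $\mathbb R^D$, admissible trees, and functions with $\|f\|_\infty\le M$ and $|f|_{\mathcal A_s^\ell(\mathcal T)}\le1$. The infimum is over all estimators based on $\mathcal T$ and the sample. The counterpart of (1) is
$$\ell\ge2,\qquad\theta_4\ge\min\{1/2,\ 10/\log^2\ell\}. \tag{2}$$

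Our main result is the following. Its conditions on the first four parameters are satisfied by the dyadic partition of $[-1,1]^d$.

**Theorem 2.** *Let $a_{\max}\ge2^d$, $\theta_1\le1$, $\theta_2\ge\sqrt d$, $\theta_3\le d/4$, $\ell\ge2$ and $D\ge d$.*

*(a) Under (1), $R(n,D)\asymp n^{-2s/(2s+d)}$.*

*(b) Under (2),*
$$\min\Big\{1,\frac Dn\Big\}^{\frac{2s}{2s+d}}\lesssim R(n,D)\lesssim\min\Big\{1,\frac{D\log^3n}n\Big\}^{\frac{2s}{2s+d}}.$$
*The lower bound holds with the same constant if $\mathcal M$ is known and any given finite number $n'$ of unlabeled points is also observed. The measures in the lower bound are doubling, with a constant depending only on $d$ and $\ell$. Their densities with respect to normalized volume can be taken arbitrarily close to $1$.*

If the planes $V_C$ were given, the proof of the upper bound would yield the same estimate without the factor $D$. The loss is therefore due to not knowing these planes.

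The supremum over trees in the definitions of LMV does not remove the obstruction.

**Theorem 3.** *Assume (2), and let $a_{\max}=2$, $\theta_1=\theta_2=1$ and $\theta_3=d4^{-d}$. Let $s>0$ and $D\ge64\ell n+d$. For every estimator and every noise distribution, including zero noise, there are $\rho$ and $f$ such that:*

*(a) $\rho$ has exactly one admissible tree;*

*(b) $\|f\|_\infty\le M$, $|f|_{\mathcal A_s^\ell}\le1$, $|f|_{\mathcal B_s^\ell}\le1$, and $f$ is quasi-orthogonal with $B_0=2d$;*

*(c) $\mathbb E\|\hat f-f\|^2\ge M^2/8$.*

Thus neither of the two main theorems of LMV extends as stated to any order $\ell\ge2$, whatever estimator is used.

## 4 Geometric and computational considerations

*Geometry.* On a fixed compact $\mathcal C^1$ manifold, (A4) gives $\lambda_{d+1}^C=o(2^{-2j})$, so (1) holds at all sufficiently fine scales. The proof of Theorem 1(a) uses only scales $j\ge j^\star$. It therefore applies at every order once $n$ is large, even to singular measures. Any counterexample must accordingly lack uniform smoothness. Ours are finite disjoint unions of flat boxes, depending on $n$ and $D$, with no uniform lower bound on the reach.

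*Model classes.* For $d=1$ and the parameters of Theorem 3, the examples in Theorem 2(b) have a unique admissible tree. The rate in Theorem 2(b) then also holds for the class defined by the supremum over trees. For $d>1$, Theorem 3 is all we claim about that class. We have not tried to match the constants in (1) and (2).

*Computation.* The estimators in Theorem 1 are those of LMV and keep their quasilinear cost. The upper bound in Theorem 2(b) uses a nonconvex minimization, for which we claim no efficient algorithm.

## 5 Proofs

Sections 5.1 and 5.2 treat the variance and Theorem 1. Section 5.3 constructs the examples, which are used in Sections 5.4 and 5.5.

### 5.1 Variance estimate

For a nonzero polynomial $P$ in $d$ variables, $z\in\mathbb R^d$ and $t>0$, define
$$F(z,t)=\log\max\{|P(w)|:w\in\mathbb C^d,\ \|w-z\|\le t\},\qquad N(z,t)=F(z,et)-F(z,t).$$
By Hadamard's three circles theorem on the complex lines through $z$, $F$ is convex in $\log t$. Hence $N$ is nondecreasing in $t$, and $0\le N\le\deg P$.

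The next lemma is modeled on Lemma 2.1 of Logunov (2018), which concerns harmonic functions. It is also close in spirit to the Schwarz lemmas in several variables of Waldschmidt (1979).

**Lemma 4.** *For $0<\beta<1$ there is an integer $K=K(d,\beta)\ge3$ with the following property. Let $S$ be a finite subset of the closed ball $B_r(z)\subset\mathbb R^d$ such that $\max_{z'\in S}\langle u,z'-z\rangle\ge\beta r$ for every unit $u\in\mathbb R^d$. Then for every nonzero polynomial, of any degree, some $z'\in S$ satisfies*
$$N(z',r/K)\le(1-1/K)\,N(z,Kr).$$

**Proposition 5.** *There are $c_\star,A_0>0$, depending only on $d,a_{\max},\theta_2,\theta_3$, such that (1) implies $\theta_4\le1/2$ and*
$$\max_{\|z\|\le r_C}|P(z)|^2\le\frac{A_0^\ell}{\rho(C)}\int_C|P\circ\pi_C|^2d\rho$$
*for every cell $C$ and every polynomial $P$ of degree at most $\ell$.*

*Proof.* Put $\vartheta=\theta_3/(d\theta_2^2)\le1$ and $\beta=\vartheta/32$, and take $K$ from Lemma 4. Fix an integer $g$ with $2^{-g}\le\min\{\beta,K^{-2}\}$, and let $\mu=\beta a_{\max}^{-g}$. A descendant $C'$ of $C$, $g$ scales below it, is called *heavy* if $\rho(C')\ge\mu\rho(C)$. The other descendants at that scale have total mass at most $\beta\rho(C)$.

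*Step 1: heavy descendants surround the center.* Let $u$ be a unit vector with $\|\mathrm{Proj}_{V_C}u\|\ge1/2$. Conditionally on $C$, the variable $t=\langle u,x-c_C\rangle/r_C$ is centered, bounded by $1$, and has variance at least $\vartheta/4$. Thus $\mathbb E\max(t,0)\ge4\beta$, and so $\mathbb P\{t\ge2\beta\}\ge2\beta$. Some heavy descendant $C'$ meets this event in positive measure, and (A4) gives
$$\langle u,c_{C'}-c_C\rangle\ge\beta r_C. \tag{3}$$

The same argument gives $\mathbb P\{t\le-2\beta\}\ge2\beta$, and no descendant $g$ scales below $C$ meets both events. For later use we record that every such descendant satisfies
$$\rho(C')\le(1-2\beta)\rho(C). \tag{4}$$

*Step 2: their planes turn slowly.* If $C'$ is heavy, then
$$\Sigma_C\succeq\mu\Sigma_{C'}\succeq\mu\vartheta4^{-g}r_C^2\,\mathrm{Proj}_{V_{C'}}.$$
On the other hand, $u^T\Sigma_Cu\le\theta_4r_C^2$ for unit $u\perp V_C$. Since the two planes have the same dimension,
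$$\|\mathrm{Proj}_{V_{C'}}-\mathrm{Proj}_{V_C}\|\le\Gamma\sqrt{\theta_4},\qquad\Gamma=2^g(\mu\vartheta)^{-1/2}.$$
Let $I=\lceil K\log(10\ell)\rceil\le6K\log\ell$ and $c_\star=(12K\Gamma)^{-2}$. Then (1) gives $I\Gamma\sqrt{\theta_4}\le1/2$, and in particular $\theta_4\le1/2$.

*Step 3: descent.* Fix $P\ne0$. We choose cells $C=C_0\supset\dots\supset C_I$, each heavy in the preceding one. Write $z_i=\pi_C(c_{C_i})$, $r_i=r_{C_i}$ and $N_i=N(z_i,Kr_i)$.

By Step 2, every unit $u\in V_C$ has $\|\mathrm{Proj}_{V_{C_i}}u\|\ge1/2$. By (3), the images under $\pi_C$ of the centers of the heavy descendants of $C_i$ satisfy the hypothesis of Lemma 4 in $B_{r_i}(z_i)$. Since $Kr_{i+1}\le r_i/K$, we can choose $C_{i+1}$ with $N_{i+1}\le(1-1/K)N_i$. Consequently
$$N_I\le1/10,\qquad\sum_iN_i\le K\ell.$$

As $\|z_{i+1}-z_i\|\le r_i$ and $2e+1<e^2$, inclusion of balls gives
$$N(z_{i+1},2r_i)\le F(z_i,e^2r_i)-F(z_i,r_i)\le2N_i.$$
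By convexity,
$$F(z_i,r_i)\le F(z_{i+1},2r_i)\le F(z_{i+1},r_{i+1})+2(g+1)N_i.$$
Summing over $i$, we get $F(z_I,r_I)\ge F(0,r_C)-2(g+1)K\ell$.

*Step 4: the last cell.* Let $\tilde P$ be a complex multiple of $P$ with maximum modulus $1$ on the complex ball of radius $er_I$ about $z_I$. Since $N_I\le1/10$, we can choose it to take a real value at least $9/10$ in the ball of radius $r_I$. The function $1-\operatorname{Re}\tilde P$ is nonnegative and harmonic on the complex discs of radius $er_I$ centered at $z_I$. Two applications of Harnack's inequality bound it by $\frac1{10}\big(\frac{e+1}{e-1}\big)^2<\frac12$ on the ball of radius $r_I$.

Hence $|P\circ\pi_C|\ge\frac12e^{F(z_I,r_I)}$ on $C_I$. Since $\rho(C_I)\ge\mu^I\rho(C)$ and $I\le6K\ell$, the claim follows. ∎

**Proposition 6.** *Under (1) there is $A_1\lesssim1$, independent of $s$, such that for every cell $C$ and every $t\ge1$,*
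$$\mathbb P\big\{\rho(C)\|\hat f_C-f_C\|^2_{L^\infty(C)}>A_1t/n\big\}\le A_1e^{-t}.$$

*Proof.* Let $A\ge8$ be a large constant. If $n\rho(C)\le At$, the claim follows from truncation. Otherwise the number $\hat n$ of points in $C$ is at least $n\rho(C)/2$, except with probability $e^{-t}$. Condition on such an $\hat n$, and put $\varepsilon=\sqrt{t/\hat n}\le\sqrt{2/A}$. Rescale so that $c_C=0$ and $r_C=1$. The estimates below hold outside an event of probability $O(e^{-t})$.

By the bounded differences inequality, an average of $\hat n$ i.i.d. vectors in the unit ball of a Hilbert space is within $(1+\sqrt{2t})/\sqrt{\hat n}$ of its mean, with probability at least $1-e^{-t}$. Applied to $x$ and $xx^T$, this gives $\|\hat\Sigma_C-\Sigma_C\|_F\lesssim\varepsilon$ for the empirical covariance, in Frobenius norm. By the Davis–Kahan theorem (Yu et al., 2015, Theorem 2), the empirical plane has an orthonormal basis $\hat V_C$ with
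$$\|\hat V_C-V_C\|_F\le\frac{2^{3/2}\|\hat\Sigma_C-\Sigma_C\|_F}{\lambda_d^C-\lambda_{d+1}^C}\lesssim\varepsilon.$$

The space of fitted functions does not depend on the choice of basis or center. Let $\Phi(x)$ and $\hat\Phi(x)$ be the vectors of monomials of degree at most $\ell$ in $V_C^Tx$ and $\hat V_C^Tx$. They are bounded and differ by $O(\varepsilon)$, uniformly on $C$. Also $\hat n^{-1}\sum_{x_i\in C}|y_i|\lesssim1$. Replacing $\hat\Phi$ by $\Phi$ and applying sub-Gaussian tail bounds to each entry, we obtain
$$\frac1{\hat n}\sum_{x_i\in C}\hat\Phi(x_i)\hat\Phi(x_i)^T=\mathbb E[\Phi\Phi^T\mid C]+O(\varepsilon),\qquad\frac1{\hat n}\sum_{x_i\in C}y_i\hat\Phi(x_i)=\mathbb E[f\Phi\mid C]+O(\varepsilon).$$

By Proposition 5, the least eigenvalue of $\mathbb E[\Phi\Phi^T\mid C]$ is $\gtrsim1$. For $A$ large, the empirical and population coefficient vectors are therefore bounded and differ by $O(\varepsilon)$. Since $T_M$ is $1$-Lipschitz, $\|\hat f_C-f_C\|_{L^\infty(C)}\lesssim\varepsilon$. ∎

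### 5.2 Proof of Theorem 1

Integrating Proposition 6 and using (A3) gives $\mathbb E\|\hat f_{\Lambda_j}-f_{\Lambda_j}\|^2\lesssim2^{jd}/n$. Adding the squared bias proves (a).

For (b) we compare empirical and oracle trees, as in Binev et al. (2005) and LMV. Constants may now depend on $\nu$. Put $u_n=\sqrt{\log n/n}$, and call a cell *large* if $\rho(C)\ge u_n^2$. By (4), large cells occur at $O(\log n)$ scales, so there are $O(n)$ large cells and children of large cells.

Apply Proposition 6 with $t=(\nu+2)\log n$, and Bernstein's inequality to $\mathbf 1_C$ and $W_C^2$. With probability $1-O(n^{-\nu})$, all these cells satisfy
$$\rho(C)\|\hat f_C-f_C\|^2_{L^\infty(C)}\lesssim u_n^2,\qquad\hat\rho(C)\lesssim\rho(C)+u_n^2,\qquad\big|\|W_C\|_n-\Delta_C\big|\lesssim u_n.$$
On this event every cell of $\mathcal T$ satisfies
$$\|(\hat f_C-f_C)\mathbf 1_C\|\le A_2u_n,\qquad|\hat\Delta_C-\Delta_C|\le A_2u_n, \tag{5}$$
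with $A_2$ independent of $s$. For a large cell, this follows from the preceding bounds on the cell and its children. Any other cell lies in a non-large child of a large cell. It then has $\rho(C)+\hat\rho(C)\lesssim u_n^2$, and (5) follows from truncation.

For $\kappa\ge\kappa_\nu:=2A_2$, (5) implies $\mathcal T(2\tau_n)\subset\hat{\mathcal T}(\tau_n)\subset\mathcal T(\tau_n/2)$. Writing $|f|=|f|_{\mathcal B_s^\ell(\mathcal T)}$, we get
$$\|\hat f_{\hat\Lambda}-f_{\hat\Lambda}\|^2\le A_2^2u_n^2\big(1+a_{\max}|f|^p(\tau_n/2)^{-p}\big).$$

The cell diameters tend to zero, and $f_{\Lambda_j}$ is at least as accurate as the best piecewise constant approximation. Hence $f_{\Lambda_j}\to f$ in $L^2(\rho)$, and $f_{\hat\Lambda}-f=\sum_{C\notin\hat{\mathcal T}(\tau_n)}W_C$. By quasi-orthogonality,
$$\|f_{\hat\Lambda}-f\|^2\le B_0\sum_{\Delta_C<2\tau_n}\Delta_C^2\le B_0\sum_{i\ge0}(2^{1-i}\tau_n)^2\,\#\mathcal T(2^{-i}\tau_n)\lesssim B_0|f|^p\tau_n^{2-p}.$$
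Since $2-p=4s/(2s+d)$, this proves (b). ∎

### 5.3 Construction of the examples

The uniform measure on $[-1,1]$ is the law of $\sum_{i\ge1}2^{-i}\omega_i$, with independent uniform signs $\omega_i$. The next lemma replaces the coefficients by vectors. It keeps the leading variance at each scale and makes the principal axis follow a prescribed path.

**Lemma 7.** *Let $0<\gamma\le1/2$, $0<\alpha\le\pi/2$ and $\lambda_k=\sum_{i>k}\gamma^{2i}$. Let $v_0,v_1,\dots$ be unit vectors with $\langle v_k,v_{k+1}\rangle\ge\cos\alpha$ and $v_k=v_L$ for $k\ge L$. There are vectors $b_{k+1}\in\operatorname{span}\{v_i:i\ge k\}$ such that, for all $k\ge0$:*

*(a) $\Sigma_k=\sum_{i>k}b_ib_i^T$ has top eigenvalue $\lambda_k$ with eigenvector $v_k$, and its other eigenvalues sum to at most $\frac{16}9\gamma^2\lambda_k\sin^2\alpha$;*

*(b) $\langle v_k,b_{k+1}\rangle\ge\gamma^{k+1}$, and $b_{k+1}=\gamma^{k+1}v_k$ if $v_k=v_{k+1}$;*

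*(c) every unit vector $u$ satisfies*
$$\sum_{i>k}\gamma^{-i}\langle u,b_i\rangle^2\le\sum_{i>k}\gamma^i,\qquad\sum_{i>k}|\langle u,b_i\rangle|\le\sum_{i>k}\gamma^i,$$
*and both inequalities are strict unless $u=\pm v_i$ for all $i\ge k$.*

**The path.** Let $\ell\ge2$, $m=\lfloor\log_4(\ell+2)\rfloor$ and $\alpha=\pi/(m+1)$. Then
$$4^m-2\le\ell,\qquad\tfrac12\sin^2\alpha\le\min\{1/2,\ 10/\log^2\ell\}. \tag{6}$$
Fix integers $j_0,j_1\ge0$, and put $J=j_0+j_1+3$ and $L=J+m$. For orthonormal vectors $\mathbf e_1,\mathbf e_2,\dots$, consider the translates of Fejér's sine window,
$$\mathbf s_t=\sqrt{\tfrac2{m+1}}\sum_{i=1}^m\sin(i\alpha)\,\mathbf e_{t+i},\qquad t\ge0.$$
They are unit vectors, $\langle\mathbf s_t,\mathbf s_{t+1}\rangle=\cos\alpha$, and $\mathbf s_t\perp\mathbf s_{t'}$ for $|t-t'|\ge m$. Set
$$v_k=\mathbf s_{t(k)},\qquad t(k)=\#\{i:\ j_0<i\le\min(k,L),\ i\ne J-1\}.$$
The path moves at every step from $j_0$ to $L$, except for the pause $v_{J-2}=v_{J-1}$.

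Choose $q\in\{1,d\}$ and let $\gamma=2^{-q}$. With $b_i$ from Lemma 7, define
$$Z=\sum_{i\ge1}\omega_ib_i,\qquad\phi_k=\sum_{i>k}\omega_i\langle v_k,b_i\rangle.$$
For $k<L$ we have $v_k\ne\pm v_L$. Parts (b) and (c) of the lemma give
$$\sum_{i>k+1}|\langle v_k,b_i\rangle|<\sum_{i>k+1}\gamma^i\le\gamma^{k+1}\le\langle v_k,b_{k+1}\rangle.$$
Thus
$$\phi_k\ne0\quad\text{and}\quad\operatorname{sign}\phi_k=\omega_{k+1}\qquad(k<L). \tag{7}$$

For $j_0\le k<J$, orthogonality of distant windows shows that $\phi_k$ depends only on $\omega_{k+1},\dots,\omega_{k+m+1}$. If $m=1$ and $k\ne J-2$, it depends only on $\omega_{k+1}$. So in this range of $k$,
$$\phi_k\text{ depends on at most }2m-1\text{ signs if }k\ne J-2,\text{ and on at most }m+1\text{ if }k=J-2. \tag{8}$$

**The manifold and the tree.** Take further independent signs $\omega_i^r$, $2\le r\le d$, and put $\omega_i^1=\omega_i$. Give $\omega_i^r$ the *level* $l(i,r)=i$ if $q=1$, and $l(i,r)=di-r+1$ if $q=d$. Each level carries $d$ signs in the first case and one sign in the second.

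Take $2^{L-j_0}$ new orthonormal vectors, orthogonal to the $\mathbf e_i$, and let $\mathbf e'$ be the one indexed by $(\omega_{j_0+1},\dots,\omega_L)$. For $\delta>0$ define
$$X=(Z+\delta\mathbf e',\,U_2,\dots,U_d),\qquad U_r=\sum_{i\ge1}2^{-l(i,r)}\omega_i^r.$$
We call these $d$ components *blocks*. Counting coordinates shows that $X$ can be placed in $\mathbb R^D$ whenever
$$D\ge2^{j_1+m+4}+d. \tag{9}$$

Let $\rho_0$ be the law of $X$. By (7) and Lemma 7(b), it is carried by a union $\mathcal M$ of $2^L$ disjoint congruent $d$-dimensional boxes, and $X$ determines all the signs almost surely. If $q=1$, $\rho_0$ is the normalized volume measure of $\mathcal M$.

The cells of $\Lambda_j$ are obtained by fixing all signs of level at most $j$. The *depth* of such a cell is the number $k=\lfloor j/q\rfloor$ of signs fixed in the first block.

**The measures and functions.** Fixing $\omega_1,\dots,\omega_{J-3}$ and all $\omega_i^r$ with $i\le j_0$ divides $\mathcal M$ into $H=2^{j_0d+j_1}$ *regions* of equal mass. Let $\xi$ be a function with values $\pm1$ that is constant on each region. For $0<a\le M$ and $0<\epsilon\le1/2$, put
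$$h_\xi=\xi\,\omega_{J-2}\,\omega_{J-1}\,\omega_J,\qquad\rho_\xi=(1+\epsilon h_\xi)\rho_0,\qquad f_\xi=ah_\xi.$$
Neither $\mathcal M$ nor the tree depends on $\xi$.

**Lemma 8.** *For all sufficiently small $\delta,\epsilon>0$, the tree is admissible for every $\rho_\xi$, with $\theta_1=1$, $\theta_3=d\gamma^2$, $\theta_4=\frac12\sin^2\alpha$ and the following remaining parameters.*

*(a) If $q=1$, then $a_{\max}=2^d$ and $\theta_2=\sqrt d$. Moreover $\rho_\xi$ is doubling, with a constant depending only on $d$ and $m$.*

*(b) If $q=d$, then $a_{\max}=2$ and $\theta_2=1$. Moreover no other tree satisfies (A1), (A2) and (A4) with these values.*

**Proposition 9.** *Let $(\rho,f)=(\rho_\xi,f_\xi)$. For all sufficiently small $\delta,\epsilon>0$, we have $f_C=f$ on every cell of depth $k$ with $j_0\le k\le J-3$ or $k\ge J$. On cells of depth $J-2$ or $J-1$, $\|(f-f_C)\mathbf 1_C\|\to0$ as $(\delta,\epsilon)\to0$.*

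*Proof.* Write $h=h_\xi$. It is constant on cells of depth $k\ge J$, so let $j_0\le k<J$. Since truncation does not increase the error, it suffices to exhibit a suitable polynomial in $\pi_C$.

On $C$, the function $h$ involves only signs of the first block, so the blocks are independent under $\rho_\xi$ conditioned on $C$. Let $\Sigma'$ be the covariance of the first block. As $(\delta,\epsilon)\to0$, it tends to $\Sigma_k$, whose top eigenvalue is simple. The eigenvalue bounds in the proof of Lemma 8 show that the top eigenvector of $\Sigma'$ belongs to $V_C$. The coordinate along it tends uniformly to $\phi=\phi_k$.

*Depths $J-1$ and $J-2$.* If $k=J-1$, then $h=\pm\omega_J$ is a function of $\phi$ by (7). By (8), Lagrange interpolation represents it with degree at most $2^{2m-1}-1\le\ell$.

If $k=J-2$, the pause gives $\phi=\gamma^{J-1}\omega_{J-1}+\phi_{J-1}$. By (7), $\phi$ determines first $\omega_{J-1}$ and then $\omega_J$. Reversing all signs shows that $h=\pm\omega_{J-1}\omega_J$ is a function of $\phi^2$, which takes at most $2^m$ values. So $h$ is a polynomial in $\phi$ of degree at most $2^{m+1}-2\le\ell$. In both cases the claim follows by continuity.

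*Depths $j_0\le k\le J-3$.* Here we compute the principal axis exactly. Let $\mathbb E_0$ denote expectation under $\rho_0$ conditioned on $C$, and let $Y$ be $Z+\delta\mathbf e'$ minus its $\mathbb E_0$-mean. The function $h$ contains three free signs that do not enter $\xi$. It is therefore orthogonal to every polynomial of degree at most two in the signs. In particular $\mathbb E_0h=\mathbb E_0[h\phi]=0$ and $\mathbb E_0[h\phi Z]=0$. Define
$$u_0=\mathbb E_0[\phi Y]=\lambda_kv_k+\delta\,\mathbb E_0[\phi\,\mathbf e'],\qquad u_1=\mathbb E_0[h\phi Y]=\delta\,\mathbb E_0[h\phi\,\mathbf e'].$$

Every function $\psi$ of $\omega_{k+1},\dots,\omega_L$ satisfies $\langle\mathbb E_0[\psi\mathbf e'],\mathbf e'\rangle=2^{k-L}\psi$ on $C$. Both $\phi$ and $h\phi$ are centered functions of this kind. With $\lambda_-=\delta^22^{k-L}$ and $\lambda_+=\lambda_k+\lambda_-$, we get
$$\langle u_0,Y\rangle=\lambda_+\phi,\qquad\langle u_1,Y\rangle=\lambda_-h\phi.$$
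These two functions remain centered under the density $1+\epsilon h$. Hence $\Sigma'u_i=\mathbb E_0[(1+\epsilon h)\langle u_i,Y\rangle Y]$. Since $h^2=1$, this reads
$$\Sigma'u_0=\lambda_+(u_0+\epsilon u_1),\qquad\Sigma'u_1=\lambda_-(u_1+\epsilon u_0).$$

Let $\lambda_*$ be the larger root of $(\lambda-\lambda_+)(\lambda-\lambda_-)=\epsilon^2\lambda_+\lambda_-$. Then $u=u_0+\epsilon\lambda_+(\lambda_*-\lambda_-)^{-1}u_1$ satisfies $\Sigma'u=\lambda_*u$. As $\lambda_*\to\lambda_k$, it is the top eigenvector for small $\delta,\epsilon$. The corresponding coordinate is
$$z:=\langle u,Y\rangle/\lambda_+=\phi\,(1+\eta h),\qquad\eta=\frac{\epsilon\lambda_-}{\lambda_*-\lambda_-}>0,$$
and it is an affine function of $\pi_C$.

By (7) and (8), $\phi^2$ takes at most $2^{2m-2}$ values $t$, all positive. For small $\eta$ the numbers $t(1\pm\eta)^2$ are distinct. So $z^2$ takes at most $2^{2m-1}$ values and determines $h$. By interpolation, $h$ is a polynomial in $z$ of degree at most $4^m-2\le\ell$. ∎

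**Reduction to testing.** We use Assouad's argument (see Tsybakov, 2009). Let $Q_\xi$ be the law of $n$ labeled and $n'$ unlabeled observations with design $\rho_0$ and regression function $f_\xi$. Suppose that
$$\mathrm{TV}(Q_\xi,Q_{\xi'})\le1/2\quad\text{whenever }\xi,\xi'\text{ differ on exactly one region}. \tag{10}$$
Replacing $\rho_0$ by $\rho_\xi$ changes $Q_\xi$ by at most $(n+n')\epsilon/2$ in total variation. For small $\epsilon$, the actual laws of such a pair are thus within $3/4$ of each other.

On the region $E$ where $\xi$ and $\xi'$ differ,
$$\int_E\big[(\hat f-f_\xi)^2+(\hat f-f_{\xi'})^2\big]d\rho_0\ge2a^2/H.$$
The two expected losses on $E$ therefore have average at least $a^2/(4H)$. Summing over regions, averaging over $\xi$, and using $\rho_\xi\ge\rho_0/2$, we obtain for every estimator
$$\max_\xi\ \mathbb E\|\hat f-f_\xi\|^2_{L^2(\rho_\xi)}\ge a^2/8. \tag{11}$$

### 5.4 Proof of Theorem 2

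*Lower bounds.* Assume (2) and $D\ge2^{m+4}+d$. Take $q=1$ and the largest $j_1$ satisfying (9), so that $2^{j_1}\asymp D$. Let $j_0\ge0$ be the smallest integer with $2^{j_0(2s+d)+j_1}\ge n$, and let
$$a=\min\{1,M,\sigma/2\}\,2^{-j_0s}.$$
By Lemma 8 and (6), the tree is admissible and $\rho_\xi$ is doubling.

For $j\le j_0$ we have $\|f_\xi-(f_\xi)_{\Lambda_j}\|\le\|f_\xi\|=a\le2^{-js}$. For $j>j_0$, Proposition 9 bounds the same error by $2^{-js}$ once $\delta$ and $\epsilon$ are small. So $|f_\xi|_{\mathcal A_s^\ell(\mathcal T)}\le1$.

The Kullback–Leibler divergence between the two laws in (10) is $2na^2/(H\sigma^2)\le1/2$, so Pinsker's inequality gives (10). By (11),
$$R(n,D)\gtrsim2^{-2j_0s}\gtrsim\min\{1,D/n\}^{2s/(2s+d)}.$$

Next take the uniform measure on $[-1,1]^d$ with its dyadic tree, which is admissible for every $\theta_4$. Repeat the computation with $j_1=0$ and functions equal to $\pm a$ on the cells of $\Lambda_{j_0}$. This gives the classical bound $R(n,D)\gtrsim n^{-2s/(2s+d)}$. It covers the remaining, bounded, values of $D$ in (b). Together with Theorem 1(a), it proves (a).

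*Upper bound in (b).* Let $\mathcal F$ be the class of functions
$$\sum_{C\in\Lambda_j}T_M[P_C(G_Cx)]\,\mathbf 1_C(x),$$
with arbitrary matrices $G_C\in\mathbb R^{d\times D}$ and polynomials $P_C$ of degree at most $\ell$. It contains $f_{\Lambda_j}$.

The expression $P_C(G_Cx)$ is a polynomial of degree at most $\ell+1$ in $k=dD+\binom{d+\ell}d$ parameters. By Goldberg and Jerrum (1995, Theorem 2.2), the subgraphs of these functions have VC dimension at most $2k\log_2(8e(\ell+1))$. Truncation does not increase this dimension, and it is subadditive over disjoint cells. Hence the subgraphs of $\mathcal F$ have VC dimension $v\lesssim D2^{jd}$.

Replace $y_i$ by $T_B(y_i)$, where $B=1+M+2\sigma\sqrt{\log n}$. The new regression function $\tilde f$ satisfies $\|\tilde f-f\|_\infty\lesssim1/n$. For responses bounded by $B\ge1$, Theorem 11.5 of Györfi et al. (2002) bounds the risk of least squares over $\mathcal F$ by
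$$2\inf_{g\in\mathcal F}\|g-\tilde f\|^2+O\big(B^4v\log(Bn)/n\big).$$
If the empirical minimum is not attained, minimizing up to $1/n$ adds $2/n$ to this bound. Thus
$$R(n,D)\lesssim2^{-2js}+D2^{jd}\log^3n/n.$$
Optimize over $j\ge0$ if $D\log^3n\le n$, and use $\hat f=0$ otherwise. ∎

### 5.5 Proof of Theorem 3

Take $q=d$, $j_0=0$, $a=M$, and $j_1$ with $2n\le2^{j_1}<4n$. Since $2^m\le\ell$, (9) holds. Lemma 8(b) and (6) give (a). In particular, the suprema over trees reduce to the tree of Section 5.3.

By Proposition 9, $\|f-f_{\Lambda_j}\|$ vanishes for $j\ge dJ$, and at every other scale it tends to zero with $(\delta,\epsilon)$. The same is then true of the $\Delta_C$. Both seminorms therefore tend to zero.

Let $C$ be an outer leaf of a subtree. The sum of $W_{C'}$ over $C$ and its descendants is $(f_C-f)\mathbf 1_C$. This vanishes unless $C$ has depth $J-2$ or $J-1$. In that case the nonzero terms belong to at most $2d$ scales, and terms of the same scale have disjoint supports. The Cauchy–Schwarz inequality, summed over the outer leaves, gives $B_0=2d$. This proves (b).

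The two laws in (10) can be coupled to agree unless a labeled point falls in the region where $\xi\ne\xi'$. That event has probability at most $n/H\le1/2$, whatever the noise. Now (11) gives (c). ∎

## Appendix A. Additional proofs

**Proof of Lemma 4.** Rescale so that $z=0$ and $r=1$. Suppose that for every $K\ge3$ there is a counterexample $(P_K,S_K)$, with associated functions $F_K$ and $N_K$. Then $P_K$ is not constant, so $N_K(0,K)>0$. The plurisubharmonic functions
$$\psi_K=\frac{\log|P_K|-F_K(0,1)}{N_K(0,K)}$$
have maximum $0$ on the unit ball of $\mathbb C^d$. By convexity of $F_K$, they satisfy $\psi_K(w)\le\log^+\|w\|$ for $\|w\|\le K$.

A sequence of subharmonic functions that is locally uniformly bounded above, and does not tend to $-\infty$ locally uniformly, has a subsequence converging in $L^1_{\rm loc}$ (Hörmander, 1983, Theorem 4.1.9). We may thus assume that $\psi_K\to\psi$ in $L^1_{\rm loc}$, where $\psi\not\equiv-\infty$ is plurisubharmonic on $\mathbb C^d$.

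Every proper affine subspace of $\mathbb R^d$ is at distance at least $\beta$ from some point of $S_K$. Choosing points successively, we find $z_0^K,\dots,z_d^K\in S_K$ spanning a simplex of volume at least $\beta^d/d!$. Along a further subsequence they converge to affinely independent points $z_0,\dots,z_d$.

Fix $t>0$ and an integer $k\ge1$. The conclusion of the lemma fails at $z_i^K$, and $N_K$ is nondecreasing in the radius. For large $K$ it follows that
$$\max_{\|w-z_i^K\|\le t}\psi_K\le\max_{\|w-z_i^K\|\le e^kt}\psi_K-k(1-1/K)\le\log(e^kt+1)-k(1-1/K).$$
The limiting bound holds for $\psi$ almost everywhere on $\{\|w-z_i\|<t\}$, hence everywhere there by the sub-mean inequality. Letting $k\to\infty$, we obtain
$$\psi(w)\le\log\|w-z_i\|\qquad(w\in\mathbb C^d,\ 0\le i\le d).$$

For $w\ne0$, the function $y\mapsto\psi(z_i+e^yw)-\operatorname{Re}y$ on $\mathbb C$ is bounded above, and it is subharmonic or identically $-\infty$. It is therefore constant. In other words,
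$$\psi(z_i+\lambda w)=\psi(z_i+w)+\log|\lambda|\qquad(\lambda\in\mathbb C\setminus\{0\}).$$

Dilation by $\lambda$ about $z_0$, followed by dilation by $1/\lambda$ about $z_i$, is translation by $(1-1/\lambda)(z_i-z_0)$. So $\psi$ is invariant under these translations, which generate $\mathbb C^d$. Hence $\psi$ is a finite constant, contradicting $\psi(z_0)=-\infty$. ∎

**Proof of Lemma 7.** Put $b_i=\gamma^iv_L$ for $i>L$. Then (a) and (b) hold for $k\ge L$, and we continue by downward induction. Let
$$g=\lambda_k-\lambda_{k+1}=\gamma^{2k+2},\qquad B=\lambda_{k+1}\mathrm{Id}-\Sigma_{k+1},\qquad\chi=v_k^TBv_k.$$
By induction, $0\preceq B\preceq\lambda_{k+1}\mathrm{Id}$ and $Bv_{k+1}=0$. Hence $0\le\chi\le\lambda_{k+1}\sin^2\alpha$. Define
$$b_{k+1}=\frac{gv_k+Bv_k}{\sqrt{g+\chi}}.$$
This vector lies in the required span, and $\langle v_k,b_{k+1}\rangle=\sqrt{g+\chi}$. If $v_k=v_{k+1}$, then $Bv_k=0$. This proves (b). Moreover,
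$$\Sigma_kv_k=\Sigma_{k+1}v_k+gv_k+Bv_k=\lambda_kv_k.$$

Using $\|Bv_k\|^2\le\lambda_{k+1}\chi$ and $\lambda_k/g=(1-\gamma^2)^{-1}$, we find
$$\|b_{k+1}\|^2\le\frac{g^2+2g\chi+\lambda_{k+1}\chi}{g+\chi}=g+\frac{\lambda_k\chi}{g+\chi}\le g+\frac{\lambda_{k+1}\sin^2\alpha}{1-\gamma^2}.$$
Adding the same inequalities for the larger indices gives
$$\operatorname{tr}\Sigma_k-\lambda_k\le\frac{\gamma^2\lambda_k\sin^2\alpha}{(1-\gamma^2)^2}\le\frac{16}9\gamma^2\lambda_k\sin^2\alpha<\lambda_k.$$
So $\lambda_k$ is the top eigenvalue and is simple, which proves (a).

For (c), the tail sums satisfy $\sum_{i>k'}\langle u,b_i\rangle^2=u^T\Sigma_{k'}u\le\sum_{i>k'}\gamma^{2i}$, with equality only if $u=\pm v_{k'}$. Since $\gamma^{-i}$ increases with $i$, summation by parts writes $\sum_{i>k}\gamma^{-i}\langle u,b_i\rangle^2$ as a combination of the tail sums with $k'\ge k$, with positive coefficients. This proves the first inequality and its strictness. The second follows by Cauchy–Schwarz. ∎

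**Proof of Lemma 8.** Conditions (A1)–(A3) hold by construction. On cells of depth at least $L$, both $\mathbf e'$ and $h_\xi$ are constant, so (A4) and (A5) do not depend on $\delta$ or $\epsilon$. There are finitely many other cells and finitely many $\xi$. By continuity it suffices to check (A4) and (A5) at $\delta=\epsilon=0$, with strict inequalities at depths below $L$.

Let $C\in\Lambda_j$ have depth $k$. By Lemma 7(c), the radius of each block about its mean is at most the sum of $2^{-l}$ over the levels $l$ of its free signs. For the first block the inequality is strict if $k<L$, because $v_k\ne\pm v_L$ and the unit sphere is compact. The radius of $C$ is therefore at most $\sqrt d\,2^{-j}$ if $q=1$, and at most $\sum_{l>j}2^{-l}=2^{-j}$ if $q=d$. Both bounds are strict if $k<L$.

The covariance is block diagonal. A block whose first free sign has level $l$ has top eigenvalue $4^{-l}/(1-\gamma^2)$, and $j<l\le j+q$. These $d$ eigenvalues are at least
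$$\bar\lambda:=\frac{4^{-j}\gamma^2}{1-\gamma^2}>4^{-j}\gamma^2.$$
By Lemma 7(a), every other eigenvalue is at most
$$\frac{16}9\gamma^2\,\frac{4^{-j-1}}{1-\gamma^2}\sin^2\alpha=\frac49\bar\lambda\sin^2\alpha.$$
This proves (A5) with strict inequalities. It also shows that $V_C$ is spanned by the top eigenvectors of the blocks.

*(a)* Let $q=1$. It suffices to treat $\rho_0$. The lower bound on the mass of a ball follows from (A4), since each cell of scale $j$ has mass $2^{-jd}$. For the upper bound, the $U_r$ are independent and uniform, so we only need $\mathbb P\{Z\in B\}\lesssim r$ for balls $B$ of radius $r$.

Call the range of $Z$ given $\omega_1,\dots,\omega_k$ a piece of depth $k$. Pieces of depth $j_0$ have radius at most $2^{-j_0}$, and their centers are spaced by $2^{1-j_0}$ along a line. So $B$ meets at most $r2^{j_0}+2$ of them. This settles the case $2r\ge2^{-j_0-m}$, and reduces the remaining case to a single piece of depth $j_0$.

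For $j_0\le k<J$, the coefficients $\langle v_k,b_i\rangle$ vanish when $i>k+m+1$. Lemma 7(c) and Cauchy–Schwarz then give
$$\sum_{i>k+1}|\langle v_k,b_i\rangle|\le2^{-k-1}\sqrt{1-2^{-m}},$$
so $\omega_{k+1}\phi_k\ge2^{-k-m-2}$. Within one piece of depth $j_0$, distinct pieces of depth $k\le J$ are therefore at least $2^{-k-m}$ apart.

Take the largest $k\in[j_0,J]$ with $2r<2^{-k-m}$. Then $B$ meets at most one of these pieces of depth $k$. If $k<J$, its mass is $2^{-k}\lesssim r$. If $k=J$, it consists of $2^m$ segments on which $Z$ has linear density $1/2$, so it contributes at most $2^mr$.

*(b)* Let $q=d$. By induction on $j$, it suffices to show that the children $C_\pm$ of $C\in\Lambda_j$ form the only partition of $C$ into at most two sets of essential diameter at most $2^{-j}$.

The sign of level $j+1$ multiplies a vector $b$ with $\|b\|\ge2^{-j-1}$. After the coordinates of $\mathbf e'$ are deleted, the points of $C_\pm$ take the form $c\pm b+y$. Here $c$ is fixed, and $y$ has a law without atoms, with the same compact support for both children. Choose $x^+$ in the support of $\rho_\xi|_{C_+}$ whose component $y^+$ maximizes $\langle b,y\rangle$. For almost every $x\in C_-$,
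$$\|x^+-x\|^2\ge\|2b+y^+-y\|^2\ge4\|b\|^2+\|y^+-y\|^2>4^{-j}.$$
In the same way, some $x^-$ in the support of $\rho_\xi|_{C_-}$ is farther than $2^{-j}$ from almost every point of $C_+$.

Let $C=E\cup E'$ be a partition as above, labeled so that $x^+$ lies in the support of $\rho_\xi|_E$. Then $E\cap C_-$ is null. Hence $x^-$ lies in the support of $\rho_\xi|_{E'}$, and $E'\cap C_+$ is null. Thus $E=C_+$ and $E'=C_-$. ∎
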